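# Semidefinite Bounds on the $L_{p+}$ Induced Norm ($1<p<\infty$) with Uniform Accuracy over Stable Linear Systems of Given Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $L_{p+}$ induced norm, that is, the $L_p$ gain under nonnegative inputs, of stable finite-dimensional continuous-time linear time-invariant systems. Ebihara et al. bounded the $L_{2+}$ induced norm from above by positive filters and copositive multipliers, and left the accuracy of such bounds open. In the first part, for each $p\in(1,\infty)$, we construct semidefinite programs whose optimal values are upper bounds of the $L_{p+}$ induced norm. For fixed $p$ and fixed numbers of states, inputs, and outputs, we prove that relative error $\varepsilon$ is reached by a program of size polynomial in $1/\varepsilon$. This size does not depend on the system matrices. The same guarantee follows for the standard $L_p$ induced norm. In the second part, we show that positive filters admit no guarantee of this kind. However large a limit is placed on the filter order, their worst-case bound on fourth-order systems exceeds the norm by more than 2.5%. The worst-case factor tends to the trivial value $\sqrt2$ as the system order grows.

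## 1 Introduction

The gain of a linear time-invariant (LTI) system under nonnegative inputs is called its $L_{p+}$ induced norm. It enters a small-gain test for feedback loops with rectified linear units, and it measures the error between two positive systems [1,3]. Both uses call for upper bounds whose conservatism is known.

Ebihara et al. [1,2] showed that a linear matrix inequality involving a positive filter and a copositive multiplier implies $\|G\|_{2+}\le\gamma$ [1, Theorem 1]. For a particular family of filters, the resulting bounds do not increase with the filter degree [1, Theorem 2]. Convergence is not proved there, and a quantitative evaluation of the accuracy is posed as an open topic. The only a priori guarantee in [1] is the factor $\sqrt2$ that follows from [1, Theorem 3].

Non-quadratic storage functions offer another route. They characterize the $\ell_p$ gain of discrete-time switching systems [4]. Sum-of-squares approximations of value functions also have known convergence rates [5,6], but the constants in these rates depend on the dynamics. For the joint spectral radius, Parrilo and Jadbabaie [7] obtained a stronger type of guarantee, in which the relative error depends only on the dimension and the degree. The obstacle to such a guarantee in our setting is that poles can be arbitrarily lightly damped and time scales can be arbitrarily far apart.

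In this paper, we first obtain a guarantee of this stronger type for the $L_{p+}$ induced norm, $1<p<\infty$ (Problem 1). We replace the positive filter by an all-pass cascade, and we use a storage function with one homogeneous term for each time scale. This leads to semidefinite programs (SDPs) that converge at a polynomial rate, uniformly over all stable systems of given dimensions. We then prove that no choice of positive filters gives uniform accuracy, even if the copositive programs are solved exactly (Problem 2). The relation to earlier work is summarized in Subsection 2.4.

## 2 Preliminaries and Problem Settings

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $l_p$ norm, $\|\cdot\|$ for the spectral norm of a matrix, and $j=\sqrt{-1}$. Complex vector spaces are regarded as real Euclidean spaces with $x\cdot y=\mathrm{Re}\,x^*y$. Gradients and polynomials refer to this real structure. Inequalities between vectors are entrywise, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Throughout, $p\in(1,\infty)$ and $p_0:=\min(1,p-1)$.

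### 2.2 Preliminaries on Norms and Positive Filters

We consider the system
$$
G:\quad \dot x=Ax+Bw,\quad z=Cx+Dw,\quad x(0)=0, \tag{1}
$$
where $x\in\mathbb R^n$ $(n\ge1)$, $w\in\mathbb R^{n_w}$, and $z\in\mathbb R^{n_z}$. We always assume that $A$ is Hurwitz and $G\neq0$. Let $\|w\|_p^p=\int_0^\infty|w(t)|_p^p\,dt$, and let $L_{p+}$ be the set of nonnegative signals in $L_p$. The norms $\|G\|_p$ and $\|G\|_{p+}$ are the suprema of $\|z\|_p/\|w\|_p$ over nonzero $w$ in $L_p$ and in $L_{p+}$, respectively.

A *positive filter* is a system $\dot x_f=A_fx_f+B_fw$, $z_f=(x_f,w)$, with $A_f$ Hurwitz and Metzler and $B_f\ge0$. A symmetric matrix $Q$ is *copositive* if $v^TQv\ge0$ for all $v\ge0$. Put $x_a=(x,x_f)$. Theorem 1 of [1] states that $\|G\|_{2+}\le\gamma$ if there are a symmetric $P_a$ and a copositive $Q_a$ such that
$$
2x_a^TP_a\dot x_a+|z|^2+z_f^TQ_az_f\le\gamma^2|w|^2\quad\text{for all real }(x_a,w). \tag{2}
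$$
We denote by $\overline\gamma_L(G)$ the infimum of such $\gamma$ over all positive filters with at most $L$ states. By [1, Section 3.1 and Theorem 3],
$$
\|G\|_{2+}\le\overline\gamma_L(G)\le\|G\|_2\le\sqrt2\,\|G\|_{2+}. \tag{3}
$$

### 2.3 Problem Settings

**Problem 1 (Uniformly Accurate Upper Bounds).** Given $\varepsilon>0$, construct an SDP that bounds $\|G\|_{p+}$ from above within the factor $1+\varepsilon$ and whose size depends only on $(n,n_w,n_z,p,\varepsilon)$.

**Problem 2 (Worst-Case Accuracy of Positive Filters).** Decide whether $\overline\gamma_L(G)/\|G\|_{2+}\to1$ as $L\to\infty$, uniformly over the systems of given dimensions.

### 2.4 Novel Aspects Over [1,2]

1. The sufficient condition of [1, Theorem 1] is replaced by a family of SDP conditions that is necessary and sufficient for a strict norm bound, for every $p\in(1,\infty)$ (Theorem 1 and Corollary 1).
2. The monotonicity in [1, Theorem 2] is replaced by a polynomial error bound that does not depend on $(A,B,C,D)$ (Theorem 2, the main result).
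3. Problem 2 has a negative answer already for $n=4$ (Theorem 3). Hence no convergence theorem for condition (2) can give the uniformity of Theorem 2.

Several tools are borrowed. The available storage is due to Willems [8], and our filter realizes the Takenaka–Malmquist basis [9]. Lemma 3 follows the idea of Agmon's weighted estimates [10]. Lemma 7 combines the penalty argument used for effective Positivstellensätze [11] with the Fejér kernel argument for trigonometric sums of squares [12,13]. The new technical content lies in Lemmas 3–6, which control a storage function uniformly in the poles.

## 3 Main Results for the Uniformly Accurate Upper Bound Problem

### 3.1 Construction of the All-Pass Filter

List the eigenvalues of $A$, with multiplicity, as $\lambda_k=-\sigma_k+j\omega_k$, where $\sigma_1\ge\dots\ge\sigma_n>0$. Define the all-pass factors
$$
\varphi_k(s)=\frac{s+\bar\lambda_k}{s-\lambda_k}=1-\frac{2\sigma_k}{s-\lambda_k}.
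$$

**Lemma 1.** *There are complex matrices $M_0,\dots,M_n$ such that*
$$
G(s)=\sum_{k=0}^nM_k\,\varphi_1(s)\cdots\varphi_k(s),\qquad \|M_k\|\le2^k\sup_\omega\|G(j\omega)\|.
$$

**Proof of Lemma 1:** Put $G_0=G$, $M_{k-1}=G_{k-1}(-\bar\lambda_k)$, and $G_k=(G_{k-1}-M_{k-1})/\varphi_k$. By induction, $G_k$ is proper with denominator $\prod_{i>k}(s-\lambda_i)$. Hence $M_n:=G_n$ is constant. By the maximum principle, $\|M_k\|\le\sup_\omega\|G_k(j\omega)\|$, and each step at most doubles this supremum. ∎

On $X=(\mathbb C^{n_w})^n$, consider the filter
$$
\dot\xi=\Omega\xi+\Sigma u(\xi,w),\qquad u_k(\xi,w)=w-\xi_k-2\sum_{i<k}\xi_i, \tag{4}
$$
where $(\Omega\xi)_k=j\omega_k\xi_k$ and $(\Sigma\xi)_k=\sigma_k\xi_k$. The transfer function from $w$ to $w-2\sum_{i\le k}\xi_i$ is $\varphi_1\cdots\varphi_k$. Therefore, when $\xi(0)=0$, the output of $G$ is
$$
z=\zeta(\xi,w):=\mathrm{Re}\sum_{k=0}^nM_k\Big(w-2\sum_{i\le k}\xi_i\Big).
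$$
For a function $f$ on $X$, we write
$$
\mathcal Rf(\xi)=\nabla f(\xi)\cdot\Omega\xi,\qquad \mathcal Lf(\xi,w)=\mathcal Rf(\xi)+\Sigma\nabla f(\xi)\cdot u(\xi,w).
$$
Thus $\mathcal Lf$ is the derivative of $f$ along (4).

### 3.2 Upper Bound Computation by SDPs

**Storage functions.** Let $\pi_k\xi=(0,\dots,0,\xi_k,\dots,\xi_n)$, with $\pi_{n+1}=0$. Put $r_k=|\pi_k\xi|$ and $e_k=\pi_k\xi/r_k$. For real polynomials $P_k$ of degree at most $d$ on $\pi_kX$, define
$$
V_P(\xi)=\sum_{k=1}^n\frac1{\sigma_k}\hat P_k(\pi_k\xi),\qquad \hat P_k(y)=|y|^pP_k(y/|y|),\quad \hat P_k(0)=0. \tag{5}
$$
Since $p>1$, the function $V_P$ is $C^1$. For a unit vector $e$, the gradient
$$
\nabla\hat P_k(e)=\nabla P_k(e)+\big(pP_k(e)-e\cdot\nabla P_k(e)\big)e
$$
is a polynomial in $e$. We have
$$
\mathcal LV_P=\sum_{k=1}^nr_k^{p-1}H_k,\qquad H_k:=\frac1{\sigma_k}\nabla\hat P_k(e_k)\cdot\big(r_k\Omega e_k+\Sigma\pi_ku(\xi,w)\big). \tag{6}
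$$
Our aim is to certify
$$
\mathcal LV_P+|\zeta|_p^p\le\gamma^p|w|_p^p\quad\text{on }\mathcal S:=\{(\xi,w):|\xi|^2+|w|^2=1,\ w\ge0\}. \tag{7}
$$

**Spherical coordinates.** Let $n_\theta=(2n+1)n_w-1$. List the real coordinates of $(w,\xi_1,\dots,\xi_n)$, in this order, as $y_1,\dots,y_{n_\theta+1}$, and substitute
$$
y_i=\sin\theta_i\prod_{l<i}\cos\theta_l\quad(i\le n_\theta),\qquad y_{n_\theta+1}=\prod_{l\le n_\theta}\cos\theta_l .
$$
Let $g_1,\dots,g_{n_g}$ be the functions $\cos\theta_i$ $(i<n_\theta)$ and $\sin\theta_i$ $(i\le n_w)$, and let $g_0=1$. The substitution maps the box $\Theta=\{\theta\in\mathbb T^{n_\theta}:g_i(\theta)\ge0\ \forall i\}$ onto $\mathcal S$.

On $\Theta$ we have $r_k=\prod_{l\le(2k-1)n_w}\cos\theta_l$, and $e_k$ is obtained from $\pi_k\xi$ by deleting these common factors. We use these expressions to define $r_k$ and $e_k$ on the whole torus. Then $|r_k|\le1$, $|e_k|=1$, and $H_k$ is a trigonometric polynomial that depends linearly on $P_k$.

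**Real powers.** For even integers $p$, put $\mathcal B_a(t)=t^a$ and $\varrho_d=0$. For other $p$, put $\varrho_d=p\,d^{-p_0/2}$ and take the Bernstein polynomial $\mathcal B_a(t)=\mathbb E|Y|^a$. Here $Y$ is the average of $d$ independent $\pm1$-valued variables with mean $t\in[-1,1]$, so that $\mathbb E|Y-t|^2\le1/d$. In both cases,
$$
\big|\mathcal B_p(t)-|t|^p\big|\le\varrho_d\ \ (|t|\le1),\qquad \big|\mathcal B_{p-1}(t)-t^{p-1}\big|\le\varrho_d\ \ (0\le t\le1). \tag{8}
$$
Let $\bar z$ be the maximum of $|\zeta|_\infty$ over $|\xi|^2+|w|^2=1$. For $\varsigma\in\{\pm1\}^n$, define the trigonometric polynomial
$$
\Phi_\varsigma=\gamma^p\sum_{i=1}^{n_w}\big(\mathcal B_p(w_i)-\varrho_d\big)-\bar z^p\sum_{i=1}^{n_z}\big(\mathcal B_p(\zeta_i/\bar z)+\varrho_d\big)-\sum_{k=1}^n\big(\mathcal B_{p-1}(r_k)+\varsigma_k\varrho_d\big)H_k .
$$
For $p=2$, all of these equal $\gamma^2|w|^2-|\zeta|^2-\sum_kr_kH_k$.

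**The SDP.** Let $\psi_N(\theta)$ list a basis of the real trigonometric polynomials of degree at most $N$ in each angle. Define
$$
\gamma_{d,N}(G):=\inf_{\gamma\ge0,\ P_k,\ Q_{\varsigma,i}\succeq0}\gamma\quad\text{subject to}\quad \Phi_\varsigma=\sum_{i=0}^{n_g}g_i\,\psi_N^TQ_{\varsigma,i}\psi_N\quad\forall\varsigma\in\{\pm1\}^n, \tag{9}
$$
with $\inf\emptyset=\infty$. Comparing Fourier coefficients gives linear equations in $\gamma^p$, $P_k$, and $Q_{\varsigma,i}$. Thus (9) is an SDP with $2^n(n_g+1)$ blocks of order $(2N+1)^{n_\theta}$.

**Theorem 1.** *For the system (1), $p\in(1,\infty)$, and all $d,N\in\mathbb N$, we have $\|G\|_{p+}\le\gamma_{d,N}(G)$.*

**Proof of Theorem 1:** Take a feasible point of (9) and $\theta\in\Theta$. Choose $\varsigma$ with $\varsigma_kH_k(\theta)\ge0$ for all $k$. By (6) and (8),
$$
0\le\Phi_\varsigma(\theta)\le\gamma^p|w|_p^p-|\zeta|_p^p-\mathcal LV_P.
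$$
Hence (7) holds, and by homogeneity it holds for all $\xi$ and all $w\ge0$. For $w\in L_{p+}$ and $\xi(0)=0$, integration gives
$$
V_P(\xi(T))+\int_0^T|z|_p^p\,dt\le\gamma^p\|w\|_p^p.
$$
Since (4) is exponentially stable and $w\in L_p$, we have $\xi(T)\to0$. Therefore $\|z\|_p\le\gamma\|w\|_p$. ∎

### 3.3 Uniform Accuracy

The next theorem solves Problem 1. Its proof is given in Appendices A and B.

**Theorem 2.** *Let $p\in(1,\infty)$. There is a constant $c_\star$, depending only on $(n,n_w,n_z,p)$, with the following property. For every $\varepsilon\in(0,1]$, all integers $d\ge c_\star\varepsilon^{-c_\star}$ and $N\ge d^{c_\star}$, and every nonzero stable system (1),*
$$
\|G\|_{p+}\le\gamma_{d,N}(G)\le(1+\varepsilon)\|G\|_{p+}.
$$
*In particular, for fixed $(n,n_w,n_z,p)$, an SDP whose size is polynomial in $1/\varepsilon$ and independent of $(A,B,C,D)$ attains relative error $\varepsilon$.*

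**Corollary 1.** *Let $G$ be as in (1) and $p\in(1,\infty)$.*

*(i) We have $\|G\|_{p+}<\gamma$ if and only if $\gamma_{d,N}(G)<\gamma$ for some $d,N$.*

*(ii) If $d,N$ are chosen as in Theorem 2 for the dimensions $(n,2n_w,n_z)$, then*
$$
\|G\|_p\le\gamma_{d,N}([\,G\ \ {-G}\,])\le(1+\varepsilon)\|G\|_p .
$$

**Proof of Corollary 1:** Part (i) follows from Theorems 1 and 2. For (ii), note that $\|w_1-w_2\|_p^p\le\|w_1\|_p^p+\|w_2\|_p^p$ for $w_1,w_2\in L_{p+}$. Equality holds when $w_1,w_2$ are the positive and negative parts of a signal. Hence $\|[\,G\ \ {-G}\,]\|_{p+}=\|G\|_p$. ∎

**Remark 1.** Theorem 2 allows repeated poles, nonminimal realizations, and arbitrary ratios $|\omega_k|/\sigma_k$ and $\sigma_1/\sigma_n$. It also gives the lower bound $\gamma_{d,N}(G)/(1+\varepsilon)$, which has the same uniform accuracy. The theorem concerns the size of the SDP, and we make no claim about its numerical conditioning. The constant $c_\star$ produced by our proof grows rapidly with $n$.

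## 4 Main Results for the Worst-Case Accuracy of Positive Filters

The next theorem answers Problem 2.

**Theorem 3.** *For all integers $q\ge2$ and $L\ge1$,*
$$
\sup_G\frac{\overline\gamma_L(G)}{\|G\|_{2+}}\ge\sqrt{\frac{4q^2+2q}{2q^2+4q+3}},
$$
*where the supremum is over the nonzero stable single-input single-output systems with $2q$ states.*

The right-hand side does not depend on $L$. It equals $\sqrt{20/19}>1.025$ for $q=2$. As $q\to\infty$ it tends to $\sqrt2$, which is the largest value allowed by (3).

We use the Dmitriev–Dynkin inequality (see [14]): if a nonnegative $L\times L$ matrix, $L\ge3$, has spectral radius $\rho$, then each of its eigenvalues satisfies $\mathrm{Re}\,\lambda+|\mathrm{Im}\,\lambda|\tan(\pi/L)\le\rho$.

**Proof of Theorem 3:** Since $\overline\gamma_L$ is non-increasing in $L$, we may assume $L\ge3$. For $\nu\in\mathbb N$ and $\sigma>0$, let
$$
G(s)=\sum_{k=1}^q\frac{2\sigma s}{s^2+2\sigma s+\varpi_k^2},\qquad \varpi_k=2\nu k+1 .
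$$

*The norm of $G$.* Fix $\nu$ and let $\sigma\to0$. On the imaginary axis, the $k$-th term has modulus at most one and equals one at $j\varpi_k$. It tends to zero uniformly outside any neighborhood of $\pm j\varpi_k$. Hence $G(j\varpi_k)\to1$. Since every $\varpi_k$ is odd,
$$
|G(j\omega)|\le\tfrac12|1-e^{-j\pi\omega}|+o(1)\quad\text{uniformly in }\omega.
$$
As in [1, Theorem 3], $\|w-w(\cdot-\pi)\|_2\le\sqrt2\|w\|_2$ for $w\ge0$. Parseval's identity now gives
$$
\|G\|_{2+}\le1/\sqrt2+o(1). \tag{10}
$$

*Positive filters cannot separate $\varpi_k$ from $2\nu k$.* Let $G_f(s)$ be the transfer function from $w$ to $z_f$ of any positive filter with at most $L$ states. Apply the Dmitriev–Dynkin inequality to $A_f+tI\ge0$, with $t$ large, padded with zeros if necessary. Each eigenvalue $\lambda$ of $A_f$ then satisfies $|\mathrm{Im}\,\lambda|\tan(\pi/L)\le-\mathrm{Re}\,\lambda$. Hence $|j\omega-\lambda|\ge\omega\sin(\pi/L)$ for $\omega>0$.

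Each entry $F$ of $G_f$ has a nonnegative impulse response, so $\sup_\omega|F(j\omega)|=F(0)$. Expand $F$ by Lemma 1 and use $|\varphi_i'(j\omega)|\le2/|j\omega-\lambda_i|$. This gives $|F'(j\omega)|\le c_LF(0)/\omega$, where $c_L$ depends only on $L$. Consequently,
$$
|F(j\varpi_k)-F(2j\nu k)|\le c_LF(0)/\nu. \tag{11}
$$

*The bound from (2).* Put $a_k=2(1-k/(q+1))$. Then
$$
\sum_{k=1}^qa_k=q,\qquad s_q:=\frac12\sum_{k=1}^qa_k^2=\frac{q(2q+1)}{3(q+1)}.
$$
The Fejér kernel $1+\sum_ka_k\cos(2\nu kt)$ is nonnegative, and so is the steady-state response of $G_f$ to it. Put $a_0=1+qc_L/\nu$. By (11), the vector
$$
v(\theta)=a_0G_f(0)+\sum_{k=1}^qa_k\,\mathrm{Re}\big(G_f(j\varpi_k)e^{jk\theta}\big)
$$
is nonnegative for every $\theta$.

Suppose that (2) holds. Averaging $v^TQ_av\ge0$ over $\theta$ gives
$$
a_0^2\,G_f(0)^TQ_aG_f(0)+\frac12\sum_{k=1}^qa_k^2\,G_f(j\varpi_k)^*Q_aG_f(j\varpi_k)\ge0 .
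$$
On the other hand, the Hermitian form of (2), evaluated on the steady state for $w=e^{j\omega t}$, gives
$$
|G(j\omega)|^2+G_f(j\omega)^*Q_aG_f(j\omega)\le\gamma^2.
$$
We combine the two inequalities and take the infimum over all filters:
$$
\overline\gamma_L(G)^2\,(a_0^2+s_q)\ge\frac12\sum_{k=1}^qa_k^2|G(j\varpi_k)|^2 .
$$
Let $\sigma\to0$ and then $\nu\to\infty$. By (10), the square of the supremum in the theorem is at least
$$
\frac{2s_q}{1+s_q}=\frac{4q^2+2q}{2q^2+4q+3}.
$$
∎

## 5 Conclusion

For $1<p<\infty$, we constructed SDP upper bounds of the $L_{p+}$ induced norm of stable finite-dimensional LTI systems (Theorem 1). Their relative error decays polynomially in the size of the SDP, uniformly over the systems of given dimensions (Theorem 2). We also showed that positive filters with copositive multipliers do not converge uniformly (Theorem 3). The latter is a worst-case statement, and it does not exclude convergence for each fixed system. The best exponent in Theorem 2 and the numerical performance of (9) remain to be determined.

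## Appendix A: Uniform Estimates of the Available Storage

Both $\|G\|_{p+}$ and $\gamma_{d,N}(G)$ scale linearly with $G$, so we assume $\|G\|_{p+}=1$. We fix $\varepsilon\in(0,1]$.

**Convention.** The letter $c$ denotes positive constants that depend only on $(n,n_w,n_z,p)$. The letter $K$ denotes quantities of the form $c\,\varepsilon^{-c}$. Both may change from line to line.

Splitting inputs into positive and negative parts gives $\|G\|_p\le2$. Long truncated sinusoids then give $\sup_\omega\|G(j\omega)\|\le c$. By Lemma 1,
$$
|\zeta(\xi,w)|\le cR,\qquad R:=(|\xi|^2+|w|^2)^{1/2}.
$$
Let $E_t$ be the flow of (4) with $w=0$. Put $\kappa_k(t)=\sigma_ke^{-\sigma_kt/2}$ and $\kappa=\sum_k\kappa_k$, so that $\int_0^\infty\kappa=2n$.

**Lemma 2.** *The impulse response from $w$ to $\xi_k$ is bounded by $c\,\kappa_k(t)$. Moreover,*
$$
|E_ty|\le c|y|,\qquad |E_ty|\le c\,\kappa(t)|\Sigma^{-1}y|.
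$$

**Proof of Lemma 2:** Consider the response of $\xi_k$ to $w$, or to the scaled initial value $y_i/\sigma_i$ with $i\le k$. Its transfer function is $\sigma_k/(s-\lambda_k)$ times fewer than $n$ factors of the form $\varphi_l$ or $-2\sigma_l/(s-\lambda_l)$, with $l<k$. Since $\sigma_l\ge\sigma_k$, the impulse response of each such factor, weighted by $e^{\sigma_kt/2}$, has total variation at most $5$. Hence all these responses are bounded by $5^n\kappa_k(t)$. The claims follow, using $\kappa_k\le\sigma_i$ for $i\le k$. ∎

Consider the trajectory of (4) with $\xi(0)=y$ and $w\in L_{p+}$, and put $f(t)=|E_ty|$. By Lemma 2, causality, and $\|G\|_{p+}=1$, there is a constant $c_1$ of type $c$ such that, for all $T$,
$$
\int_0^TR^p\le c_1\int_0^T(|w|_p^p+f^p),\qquad \int_0^T|\zeta|_p^p\le(1+\varepsilon)\int_0^T|w|_p^p+K\int_0^Tf^p .
$$
Define
$$
\gamma_\varepsilon^p=1+(1+2c_1)\varepsilon,\qquad \ell(\xi,w)=|\zeta(\xi,w)|_p^p+\varepsilon R^p-\gamma_\varepsilon^p|w|_p^p .
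$$
Then
$$
\int_0^T\ell\le-\varepsilon\int_0^TR^p+K\int_0^Tf^p. \tag{12}
$$
Also $\ell(\xi,0)\ge0$. Since $\ell$ is convex in $\xi$,
$$
\ell(\xi,w)-\ell(\xi',w)\le c\,R(\xi,w)^{p-1}|\xi-\xi'|. \tag{13}
$$

Let $J(y,w)=\int_0^\infty\ell\,dt$, and define the available storage $V(y)=\sup_{w\in L_{p+}}J(y,w)$. It is nonnegative, convex, and positively homogeneous of degree $p$. It is finite by (12), and hence locally Lipschitz. Concatenation of inputs gives
$$
J(y,w)\le J_T(y,w):=\int_0^T\ell\,dt+V(\xi(T))\le V(y). \tag{14}
$$
We call $w\in L_{p+}$ *$\eta$-optimal for $y$* if $J(y,w)\ge V(y)-\eta$. The next lemma bounds the energy of such inputs on any time scale.

**Lemma 3.** *Let $T,F>0$, and suppose that $\int_0^Sf^p\le F(S+T)$ for all $S>0$. If $w$ is $\eta$-optimal for $y$ with $\eta\le FT$, then $\int_0^TR^p\le KFT$.*

**Proof of Lemma 3:** Compare $w$ with $w\mathbf 1_{(S,\infty)}$, whose value of $J$ is at most $J(y,w)+\eta$. On $[0,S]$ use (12) and $\ell(\cdot,0)\ge0$. On $(S,\infty)$ use (13) and Lemma 2. This gives, with some $K_0$ of type $K$,
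$$
\int_0^SR^p\le K_0\Big(F(S+T)+\iint_{0<s<S<t}\kappa(t-s)R(s)R(t)^{p-1}\,ds\,dt\Big). \tag{15}
$$
Let $\beta\in(0,1/4]$ and $\sigma_0=\infty$. For $k=0,\dots,n$, put
$$
\mu_k=2^{-k}\beta\min(\sigma_k,1/T),\qquad m_k(t)=\beta^{2(n-k)}\mu_ke^{-\mu_kt},\qquad m=\sum_{k=0}^nm_k .
$$
The integral $I=\int_0^\infty mR^p$ is finite, and $\int_0^\infty m+Tm(0)\le c$. Integrating (15) against $-m'(S)\,dS$ gives
$$
I\le K_0\Big(cF+\sum_{i=1}^n\sum_{k=0}^n\iint_{0<s<t}Z_{ik}(s,t)R(s)R(t)^{p-1}\,ds\,dt\Big), \tag{16}
$$
where $Z_{ik}(s,t)=\kappa_i(t-s)\,(m_k(s)-m_k(t))\ge0$.

Clearly $\int_s^\infty Z_{ik}\,dt\le2m(s)$. We claim that $\int_0^tZ_{ik}\,ds\le c\beta\,m(t)$. There are two cases.

(i) Suppose $\min(\sigma_k,1/T)\le\sigma_i$. Then $\mu_k\le\beta\sigma_i$, and
$$
\int_0^tZ_{ik}\,ds\le m_k(t)\int_0^\infty\kappa_i(v)(e^{\mu_kv}-1)\,dv\le8\beta\,m_k(t).
$$

(ii) Suppose $\sigma_i<\min(\sigma_k,1/T)$. Then $i>k$ and $\mu_i=2^{-i}\beta\sigma_i\le\frac12\min(\mu_k,\sigma_i)$. Hence
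$$
\int_0^tZ_{ik}\,ds\le\int_0^t\sigma_ie^{-\mu_i(t-s)}m_k(s)\,ds\le2\beta^{2(n-k)}\sigma_ie^{-\mu_it}=2^{i+1}\beta^{2(i-k)-1}m_i(t).
$$

This proves the claim. By Hölder's inequality for the measure $Z_{ik}\,ds\,dt$, each double integral in (16) is at most $c\beta^{1-1/p}I$. We can therefore choose $\beta=1/K$ so that these terms contribute at most $I/2$ to the right-hand side. Then $I\le KF$. Since $m\ge m_0\ge\beta^{2n+1}/(3T)$ on $[0,T]$, the lemma follows. ∎

**Lemma 4.** *For all $y,y'\in X$ and $T>0$,*
$$
V(y)-V(y')\le K|y|^{p-1}|\Sigma^{-1}(y-y')|, \tag{17}
$$
$$
0\le V(y)-V(E_Ty)\le KT|y|^p. \tag{18}
$$
*At every point $y$ where $V$ is differentiable, and for all $w\ge0$,*
$$
|\Sigma\nabla V(y)|\le K|y|^{p-1},\qquad|\mathcal RV(y)|\le K|y|^p,\qquad\mathcal LV(y,w)+\ell(y,w)\le0. \tag{19}
$$

**Proof of Lemma 4:** Inequalities (17) and (18) are trivial for $y=0$. Let $y\ne0$, and let $w$ be $\eta$-optimal for $y$. Lemma 3 with $F=c|y|^p+\eta/T$ gives
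$$
\int_0^TR^p\le K(T|y|^p+\eta)\quad\text{for all }T>0. \tag{20}
$$
Integrating against $-\kappa'(T)\,dT$ yields $\int_0^\infty\kappa R^p\le K(|y|^p+\eta\kappa(0))$. By (13) and Lemma 2,
$$
V(y)-V(y')\le\eta+J(y,w)-J(y',w)\le\eta+c|\Sigma^{-1}(y-y')|\int_0^\infty\kappa R^{p-1}.
$$
Hölder's inequality and $\eta\to0$ give (17).

The first inequality of (18) follows from (14) with $w=0$. For the second, assume first that $T\le1/\sigma_1$, and take $\eta=T|y|^p$. By Lemma 2 and (20),
$$
|\Sigma^{-1}(\xi(T)-E_Ty)|\le c\int_0^T|w|\le KT|y|.
$$
In particular, $|\xi(T)|\le K|y|$. Now (14), (12), and (17) give
$$
V(y)\le\eta+KT|y|^p+V(\xi(T))\le KT|y|^p+V(E_Ty).
$$
For larger $T$, add this estimate over short subintervals and use $|E_ty|\le c|y|$.

The first bound in (19) follows from (17). Inequality (18) gives $|\mathcal LV(y,0)|\le K|y|^p$, and together with the first bound this gives the second. The third follows by differentiating (14) at $T=0$ for an input that is initially constant. ∎

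The next lemma shows that $V$ is nearly additive when one summand is fast and the other is small. The error is measured on the fast time scale.

**Lemma 5.** *Let $\vartheta=p_0p/(2n+p)\in(0,1)$ and $1\le l\le n$. If $\pi_{l+1}a=0$ and $|a|,|b|\le\rho$, then*
$$
|V(a+b)-V(a)-V(b)|\le K\sigma_l^{-1}\rho^{p-\vartheta}|b|^\vartheta .
$$

**Proof of Lemma 5:** By homogeneity and continuity, we may assume $\rho=1$ and $0<|b|<1$. Put $\Lambda=|b|^{-p/(2n+p)}>1$.

Among the $n+1$ numbers $T=\Lambda^{2i}/\sigma_l$ $(i=0,\dots,n)$, each $k$ has $\sigma_kT\in(1/\Lambda,\Lambda)$ for at most one. Fix a $T$ for which this happens for no $k$. Call $k$ *fast* if $\sigma_kT\ge\Lambda$ and *slow* if $\sigma_kT\le1/\Lambda$. Put
$$
\alpha=(\sigma_lT)^{-1/p},\qquad \eta=\Lambda^{-p_0}\alpha^pT=\sigma_l^{-1}|b|^\vartheta .
$$
Since $\sigma_lT\le\Lambda^{2n}$, we have $|b|\le\alpha/\Lambda$.

Let $w$ be $\eta$-optimal for $y$, where $y$ is either $a$ or $a+b$. Let $\xi$ be the trajectory from $a$ under $w$. The trajectory from $a+b$ is then $\xi(t)+E_tb$. By Lemma 2,
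$$
\int_0^\infty|E_ta|^p\,dt\le c/\sigma_l=c\alpha^pT,\qquad|E_tb|\le c\alpha/\Lambda.
$$
For either choice of $y$, Lemma 3 applies with horizon $2T$ and $F=c\alpha^p$. It gives
$$
\int_0^{2T}(|\xi|+|w|)^p\le K\alpha^pT. \tag{21}
$$
Hence $|\xi(t)|\le K\alpha$ for some $t\in[T,2T]$, which we now fix.

A slow index $k$ has $\sigma_k<\sigma_l$, so $\xi_k(0)=0$. By (4) and (21),
$$
|\xi_k(t)|\le\sigma_k\int_0^t|u_k|\le K\sigma_k\alpha T.
$$
Let $\xi^{\mathrm s}$ be the vector $\xi(t)$ with its fast blocks set to zero. Then
$$
|\xi^{\mathrm s}|\le K\alpha/\Lambda,\qquad|\Sigma^{-1}\xi^{\mathrm s}|\le K\alpha T,\qquad|\Sigma^{-1}(\xi(t)-\xi^{\mathrm s})|\le K\alpha T/\Lambda .
$$
For $v\in\{0,E_tb\}$, apply (17) in both directions to the pairs $(\xi(t)+v,\ \xi^{\mathrm s}+v)$ and $(\xi^{\mathrm s}+v,\ v)$. This gives
$$
|V(\xi(t)+v)-V(v)|\le K\alpha^pT\big(\Lambda^{-1}+\Lambda^{-(p-1)}\big)\le K\eta .
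$$
By (18), $|V(E_tb)-V(b)|\le K\eta$. By (13) and (21), the integrals of $\ell$ over $[0,t]$ along the two trajectories differ by at most $K\alpha^pT/\Lambda\le K\eta$. Therefore
$$
|J_t(a+b,w)-J_t(a,w)-V(b)|\le K\eta .
$$
With $y=a+b$, (14) now gives $V(a+b)\le V(a)+V(b)+K\eta$. With $y=a$, it gives $V(a)+V(b)\le V(a+b)+K\eta$. ∎

## Appendix B: Proof of Theorem 2

We keep the conventions of Appendix A. We first replace $V$ by a sum of smooth terms, one for each time scale.

**Lemma 6.** *There are functions $W_1,\dots,W_n$ with the following properties.*

*(i) $W_k$ depends only on $\pi_k\xi$, is positively homogeneous of degree $p$, and is smooth where $r_k>0$.*

*(ii) On $1/2\le r_k\le2$, the functions $\sigma_kW_k$ and $\mathcal RW_k$, and their derivatives up to order two, are bounded by $K$.*

*(iii) The sum $W=\sum_kW_k$ satisfies $\mathcal LW+|\zeta|_p^p-\gamma_\varepsilon^p|w|_p^p\le-\varepsilon/2$ on $\mathcal S$.*

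**Proof of Lemma 6:** Fix a smooth radial probability density $\chi$ supported in the unit ball of $X$. Let $\chi_h$ be its dilation to radius $h$, and put $V_h=\chi_h*V$. Since $\Omega$ is skew-symmetric, $\mathcal R$ commutes with this convolution. The function $h\,\partial_h\chi_h$ has integral zero and $L_1$ norm at most $c$.

For a parameter $\beta\in(0,1)$, define successively
$$
\tau_i=(\beta\,\tau_1\cdots\tau_{i-1})^{1/\vartheta}\le\beta\quad(i=1,\dots,n),
$$
and put $\delta_i=\tau_i\cdots\tau_n$ and $\delta_{n+1}=1$. Define
$$
h_k(\xi)=\Big(\sum_{i\ge k}\delta_i^2|\xi_i|^2\Big)^{1/2},\qquad U_k(\xi,h)=V_h(\pi_k\xi)-V_h(\pi_{k+1}\xi).
$$
Let $W_k(\xi)=U_k(\xi,h_k(\xi))$ where $r_k>0$, and $W_k=0$ where $r_k=0$. Then (i) holds, and so $W_k$ is $C^1$ on $X$. Note that
$$
\delta_kr_k\le h_k\le\delta_nr_k,\qquad\mathcal Rh_k=0,\qquad|\mathcal Lh_k|\le c\sum_{i\ge k}\sigma_i\delta_i\ \text{ on }\mathcal S\cap\{r_k>0\}. \tag{22}
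$$

*Proof of (iii).* Until $\beta$ is chosen, all quantities $K$ are independent of $\beta$. Fix $(\xi,w)\in\mathcal S$. By continuity we may assume $\xi_n\ne0$. Let $\Gamma_k(h)=\mathcal L(V_h\circ\pi_k)(\xi,w)$, with $h$ held fixed. Then $\Gamma_{n+1}=0$, and
$$
\Gamma_k(h)=(\chi_h*\Gamma_k^0)(\pi_k\xi),\qquad\Gamma_k^0(y):=\mathcal RV(y)+\Sigma\nabla V(y)\cdot\pi_ku(\xi,w).
$$
By (19), $|\Gamma_k^0(y)|\le K|y|^{p-1}$ for almost all $|y|\le2$. The chain rule gives
$$
\mathcal LW=\Gamma_1(h_1)+\sum_{k=1}^{n-1}\big(\Gamma_{k+1}(h_{k+1})-\Gamma_{k+1}(h_k)\big)+\sum_{k=1}^n\partial_hU_k(\xi,h_k)\,\mathcal Lh_k. \tag{23}
$$
We estimate the three parts in turn.

First, (19) and (13) give $\Gamma_1^0(y)\le-\ell(\xi,w)+K|y-\xi|$ for almost all $|y|\le2$. Since $h_1\le\beta$,
$$
\Gamma_1(h_1)\le-\ell(\xi,w)+K\beta .
$$

Second, we have $h_{k+1}\le h_k\le h_{k+1}+\delta_k$. By (22), $\log(h_k/h_{k+1})\le\tau_k/r_{k+1}$ and $h_k\le r_{k+1}+\tau_k$. Hence $\|\chi_{h_k}-\chi_{h_{k+1}}\|_{L_1}\le c\min(1,\tau_k/r_{k+1})$, and
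$$
|\Gamma_{k+1}(h_{k+1})-\Gamma_{k+1}(h_k)|\le K(r_{k+1}+\tau_k)^{p-1}\min(1,\tau_k/r_{k+1})\le K\tau_k^{p_0}\le K\beta^{p_0}.
$$

Third, fix $i\ge k$. For $|y|\le h_k$, put
$$
a=(\pi_k-\pi_{i+1})\xi,\qquad a'=(\pi_{k+1}-\pi_{i+1})\xi,\qquad b=\pi_{i+1}\xi-y .
$$
Then $|b|\le r_{i+1}+h_k\le2\min(r_k,\ h_k/\delta_{i+1})$. Apply Lemma 5 to $(a,b)$ and to $(a',b)$, with $l=i$ and $\rho=2r_k$. We obtain
$$
\big|V(\pi_k\xi-y)-V(\pi_{k+1}\xi-y)-\big(V(a)-V(a')\big)\big|\le K\sigma_i^{-1}r_k^{p-\vartheta}(h_k/\delta_{i+1})^\vartheta .
$$
The difference $V(a)-V(a')$ does not depend on $y$, so it disappears on integration against $\partial_h\chi_h(y)$. Using $h_k\ge\delta_kr_k$ and $r_k\le1$, we find
$$
|\partial_hU_k(\xi,h_k)|\le K\sigma_i^{-1}r_k^{p-\vartheta}h_k^{\vartheta-1}\delta_{i+1}^{-\vartheta}\le K\sigma_i^{-1}\delta_k^{\vartheta-1}\delta_{i+1}^{-\vartheta}.
$$
It follows that
$$
\sigma_i\delta_i\,|\partial_hU_k(\xi,h_k)|\le K\tau_i^\vartheta(\delta_i/\delta_k)^{1-\vartheta}\le\frac{K\tau_i^\vartheta}{\tau_1\cdots\tau_{i-1}}=K\beta .
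$$
This holds for every $i\ge k$. By (22), the last sum in (23) is at most $K\beta$.

Altogether, $\mathcal LW+\ell\le K\beta^{p_0}$ on $\mathcal S$. Choose $\beta=1/K$ so that the right-hand side is at most $\varepsilon/2$. Since $R=1$ on $\mathcal S$, this is (iii). With this choice, $1/\delta_1\le K$.

*Proof of (ii).* With $v=(\pi_k-\pi_{k+1})\xi$, we have
$$
\sigma_kW_k=\int_0^1(\chi_{h_k}*\Sigma\nabla V)(\pi_{k+1}\xi+tv)\cdot v\,dt,
$$
$$
\mathcal RW_k=(\chi_{h_k}*\mathcal RV)(\pi_k\xi)-(\chi_{h_k}*\mathcal RV)(\pi_{k+1}\xi).
$$
By (19), $\Sigma\nabla V$ and $\mathcal RV$ are bounded by $K$ almost everywhere on the ball of radius $4$. On $1/2\le r_k\le2$ we have $1/K\le h_k\le2$, and the first two derivatives of $h_k$ are bounded by $K$. Placing all derivatives of the convolutions on the mollifier proves (ii). ∎

The next lemma converts strict positivity on $\Theta$ into a certificate of polynomial degree.

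**Lemma 7.** *Let $\Delta\ge1$, and let $\Phi$ be a real trigonometric polynomial of degree at most $\Delta$ in each angle. Suppose that $|\Phi|\le\Delta$ on $\mathbb T^{n_\theta}$ and $\Phi\ge1/\Delta$ on $\Theta$. Then, for every $N\ge c\Delta^c$, there are $Q_i\succeq0$ with $\Phi=\sum_{i=0}^{n_g}g_i\,\psi_N^TQ_i\psi_N$.*

**Proof of Lemma 7:** Bernstein's inequality gives $|\nabla\Phi|\le c\Delta^2$. Inspecting each angle separately shows that $\mathrm{dist}(\theta,\Theta)\le-c\sum_{i\ge1}\min(g_i(\theta),0)$. Hence, for some $\mu=c\Delta^2$,
$$
\Phi-\mu\sum_{i\ge1}\min(g_i,0)\ge1/\Delta\quad\text{on }\mathbb T^{n_\theta}.
$$
Let $Y$ be the average of $\nu$ independent $\pm1$-valued variables with mean $t$. Then $\Psi(t)=\Pr(Y<0)$ is a polynomial of degree at most $\nu$. Chebyshev's inequality gives $|t\Psi(t)^2-\min(t,0)|\le2/\sqrt\nu$ on $[-1,1]$. For $\nu=\lceil c\Delta^6\rceil$, we thus have
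$$
\Phi_0:=\Phi-\mu\sum_{i\ge1}g_i\Psi(g_i)^2\ge\frac1{2\Delta}\quad\text{on }\mathbb T^{n_\theta}.
$$
Moreover, $|\Phi_0|\le c\Delta^2$, and $\Phi_0$ has degree at most $\nu+1$ in each angle.

Let $N\ge2(\nu+1)$, and let $\mathcal F_N$ be the product Fejér kernel, whose Fourier coefficients are $\prod_i(1-|k_i|/(N+1))$ for $|k_i|\le N$. Divide the Fourier coefficients of $\Phi_0$ by these numbers to obtain $\Phi_1$ with $\mathcal F_N*\Phi_1=\Phi_0$. There are at most $c\nu^{n_\theta}$ coefficients, and each changes by at most $c\Delta^2\nu/N$. Hence $\Phi_1\ge0$ when $N\ge c\Delta^c$.

Each translate of $\mathcal F_N$ is a sum of two squares of real trigonometric polynomials of degree at most $N$ in each angle. Integrating their Gram matrices against $\Phi_1$ gives $\Phi_0=\psi_N^TQ_0\psi_N$ with $Q_0\succeq0$. The squares $\mu\Psi(g_i)^2$ supply the other matrices $Q_i$. ∎

**Proof of Theorem 2:** The lower bound is Theorem 1. For the upper bound, consider the de la Vallée Poussin means on the unit sphere of $\pi_kX$:
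$$
(\mathcal T_df)(e)=\frac{\int(1+e\cdot e')^df(e')\,de'}{\int(1+e\cdot e')^d\,de'} .
$$
The denominator is constant on the sphere, so $\mathcal T_df$ is the restriction of a polynomial of degree at most $d$. Under the normalized weight, $|e-e'|^2/4$ has a beta distribution with mean at most $c/d$. Hence
$$
|\mathcal T_df-f|\le c\,\mathrm{Lip}(f)/\sqrt d .
$$
The operator $\mathcal T_d$ commutes with rotations. It therefore commutes with differentiation along every vector field $e\mapsto\Xi e$ with $\Xi$ skew-symmetric. These derivatives include $\mathcal R$. They also include the derivatives along rotations in the coordinate planes, which control the tangential gradient.

Take $P_k=\mathcal T_d(\sigma_kW_k)$. By Lemma 6(i) and (ii), on the unit sphere,
$$
|\nabla\hat P_k-\sigma_k\nabla W_k|\le K/\sqrt d,\qquad|\sigma_k^{-1}\mathcal R\hat P_k-\mathcal RW_k|=|\mathcal T_d\mathcal RW_k-\mathcal RW_k|\le K/\sqrt d .
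$$
The ordering of the $\sigma_k$ gives $|\sigma_k^{-1}\Sigma\pi_ku|\le c$ when $R=1$. By (6) and homogeneity,
$$
|\mathcal LV_P-\mathcal LW|\le K/\sqrt d\ \text{ on }\mathcal S,\qquad|H_k|\le K\ \text{ on }\mathbb T^{n_\theta}.
$$

Now set $\gamma=\gamma_\varepsilon$, and recall that $\bar z\le c$. By Lemma 6(iii) and (8), every $\varsigma$ satisfies
$$
\Phi_\varsigma\ge\varepsilon/2-K/\sqrt d-K\varrho_d\ge\varepsilon/4\quad\text{on }\Theta,
$$
provided that $d\ge K$. Also $|\Phi_\varsigma|\le K$ on the torus, and $\Phi_\varsigma$ has degree at most $cd$. For $d\ge K$, Lemma 7 therefore applies with $\Delta=cd$. It shows that (9) is feasible with $\gamma=\gamma_\varepsilon$ for all $N\ge c\,d^{\,c}$. Thus
$$
\gamma_{d,N}(G)\le\gamma_\varepsilon\le1+(1+2c_1)\varepsilon .
$$
Replacing $\varepsilon$ by $\varepsilon/(1+2c_1)$ and taking $c_\star$ sufficiently large proves the theorem. ∎
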